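# SGD for PL Losses with a Stable Tangent Kernel: Weight Noise, Query Complexity and a $1/\log^2 d$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyak–Łojasiewicz (PL) condition is usually verified for an over-parameterized model by bounding its tangent kernel. Convergence theorems for SGD then add a smoothness hypothesis, which kernel bounds do not supply. We determine how far the kernel can replace smoothness. Consider a $C^1$ model with $d$ parameters, a bounded kernel and smooth outer losses. Suppose the kernel is Lipschitz up to relative jumps of size $\varepsilon\le c/\log^2(2d)$. Then SGD with Gaussian weight noise attains the known complexity under the PL and expected residual conditions, up to constants and a burn-in. No modulus of continuity is required of the Jacobian. We then show that both the noise and the threshold are needed. Take least squares with $n\le d/2$ equations and a kernel that lies between $I$ and $(1+\varepsilon)^2I$ everywhere. For small $\varepsilon$, and up to polynomial factors, halving the loss takes $\exp(\Theta(\varepsilon d))$ local queries deterministically and $\exp(d\,e^{-\Theta(1/\sqrt\varepsilon)})$ with randomization. In particular, no fixed tolerance on the kernel avoids the curse of dimensionality.

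## 1 INTRODUCTION

We study the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=h_i(F_i(x)),\tag{1}$$
where $F:\mathbb R^d\to\mathbb R^n$ lists the predictions of a model and the $h_i$ are losses. Nonlinear least squares is the case $h_i(t)=t^2/2$, with the labels absorbed into $F$. The *tangent kernel* is the matrix $H(x)=DF(x)DF(x)^\top$.

For least squares, the bounds $n\mu I\preceq H(x)\preceq nLI$ give
$$2\mu f(x)\le\|\nabla f(x)\|^2\le 2Lf(x).\tag{2}$$
Gower, Sebbouh and Loizou (2021, Lemma 5.2) observe that such bounds yield both structural hypotheses of their analysis of SGD: the PL condition and the expected residual condition. Their PL theorem also assumes that $f$ is smooth. This does not follow from (2), which controls the length of the gradient but not its direction.

Gradient flow does not need smoothness to converge. Neither does SGD on the other class in that paper, the quasar-convex functions, where a stochastic form of the upper bound in (2) suffices (their Appendix D.2). This raises the question we address: *when does the kernel alone guarantee that a model can be trained?*

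### 1.1 Background and Main Contributions

**PL condition and smoothness.** For smooth PL functions, gradient descent converges linearly (Karimi et al., 2016), and its rate is optimal among deterministic first-order methods (Yue et al., 2023). Gower et al. (2021, Theorem 4.6) show that SGD with arbitrary sampling reaches accuracy $\tau$ in
$$O\Big(\frac L\mu\Big(1+\frac\rho\mu+\frac{\sigma^2}{\mu\tau}\Big)\log\frac{2(f(x^0)-f^*)}{\tau}\Big)\tag{3}$$
steps. Here $L$ is the smoothness constant, and $\rho,\sigma$ describe the sampling noise.

*Contributions.* Theorem 4.1 obtains (3), plus an additive burn-in, without assuming that $f$ is smooth. The constant $L$ becomes a bound on the kernel. The algorithm is SGD with weight noise, and it evaluates one full gradient norm per epoch.

**Tangent kernels.** Wide networks have a nearly constant kernel near initialization (Jacot et al., 2018; Du et al., 2019), and a well-conditioned kernel gives the PL condition (Liu et al., 2022). Exact constancy forces the model to be linear (Liu et al., 2020). Discrete-time analyses use additional control of the Jacobian, such as Lipschitz continuity, bounded deviation (Oymak and Soltanolkotabi, 2019) or semi-smoothness (Allen-Zhu et al., 2019).

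*Contributions.* Our regularity assumption concerns only the kernel, and it allows the Jacobian to rotate on arbitrarily small scales. We show that relative kernel jumps of order $1/\log^2d$ can be tolerated, and that this order is optimal over all local algorithms (Corollary 4.5).

**Lower bounds.** The closest earlier result is by Kornowski, Padmanabhan and Shamir (2024). They prove an $\exp(\Omega(d))$ bound for randomized local algorithms on nonsmooth functions whose subgradients have norm between $1/100$ and $1$ away from the minimizers. Su et al. (2026) prove a deterministic exponential bound for stationary points in a ball, under a nondegenerate Hessian with condition number at least $6$. Yudin and Gasnikov (2026) give lower bounds for Gauss–Newton-type methods on smooth systems.

*Contributions.* We reduce the ratio $100$ to any $1+\varepsilon$, using $C^\infty$ least squares instances. We also determine the dependence on $\varepsilon$, with an algorithm that matches it up to the constants in the exponent (Theorem 4.4).

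**The role of noise.** Evaluating gradients at perturbed points is classical randomized smoothing (Duchi et al., 2012; Nesterov and Spokoiny, 2017). For Goldstein stationarity, randomization is necessary for dimension-free rates (Zhang et al., 2020; Jordan et al., 2023).

*Contributions.* We obtain a nearly exponential separation for global minimization. At $\varepsilon=c/\log^2(2d)$, weight noise halves the loss in $O(1)$ queries, while deterministic methods need $\exp(\Omega(d/\log^2d))$. The same lower bound holds for minibatch SGD with a constant or Polyak step size.

### 1.2 SGD, Arbitrary Sampling and Weight Noise

A *sampling vector* is a random $v\in\mathbb R^n_+$ with $\mathbb Ev_i=1$. It defines the unbiased estimate $g(x)=\frac1n\sum_iv_i\nabla f_i(x)$. In $b$-minibatch sampling, $v$ equals $n/b$ on a uniformly random set of $b$ indices and is zero elsewhere. SGD with weight noise is
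$$\boxed{x^{k+1}=x^k-\gamma\,g(x^k+\nu z^k),\qquad z^k\sim\mathcal N(0,I_d)}\tag{4}$$
with a fresh, independent $v$ and $z^k$ at each step.

Norms are Euclidean, and $B(x,R)$ is a closed ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ are absolute.

## 2 CLASSES OF PROBLEMS

**Assumption 2.1.** The map $F$ is $C^1$, each $h_i'$ is $1$-Lipschitz, $H(x)\preceq nLI$ for all $x$, and $f$ attains its minimum $f^*$ at some $x^*$.

**Definition 2.2.** We write $f\in\mathrm{PL}(\mu)$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $g\in\mathrm{ER}(\rho)$ if $\sigma^2:=\mathbb E\|g(x^*)\|^2$ is finite and
$$\mathbb E\|g(x)-g(x^*)-\nabla f(x)\|^2\le2\rho(f(x)-f^*)\quad\text{for all }x.$$

We use ER only through the following immediate consequence (Gower et al., 2021, Lemma 3.2):
$$\mathbb E\|g(x)-\nabla f(x)\|^2\le4\rho(f(x)-f^*)+2\sigma^2.\tag{5}$$

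Our lower bounds hold on a much smaller class.

**Definition 2.3.** For $0<\varepsilon\le1$, let $\mathcal F(n,d,\varepsilon)$ consist of the least squares problems $f=\frac1{2n}\|F\|^2$ with $F\in C^1(\mathbb R^d,\mathbb R^n)$ and
$$I\preceq H(x)\preceq(1+\varepsilon)^2I\quad\text{for all }x.$$

These problems satisfy (2) with $L/\mu=(1+\varepsilon)^2$. They also interpolate, meaning that $F$ has a zero (Section 5).

A *local query* at $x$ returns the germ of $F$ at $x$. It therefore reveals all residuals and all their derivatives that exist. Queries may be made anywhere in $\mathbb R^d$, and computation between queries is free.

Let $T_{\rm det}$ be the least number of queries with which a deterministic algorithm finds $x$ with $f(x)\le f(0)/2$ on every problem in $\mathcal F(n,d,\varepsilon)$. Define $T_{\rm rand}$ in the same way for randomized algorithms with success probability at least $2/3$.

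## 3 KERNEL STABILITY (KS)

The following assumption takes the place of smoothness.

**Assumption 3.1.** Let $\varepsilon\ge0$ and $r\in(0,\infty]$. We write $F\in\mathrm{KS}(\varepsilon,r)$ if
$$H(y)\preceq\Big(1+\varepsilon+\frac{\|x-y\|}{r}\Big)^2H(x)\quad\text{for all }x,y.$$

The kernel may change substantially over distances of order $r$. It may also change by a relative amount of order $\varepsilon$ over any distance, however short.

**Connections to other assumptions.** Suppose that $H\succeq n\mu I$ and
$$\|DF(x)-DF(y)\|_{\rm op}\le\sqrt{n\mu}\,\big(\varepsilon+\|x-y\|/r\big).$$
The triangle inequality for $\|DF(y)^\top\zeta\|$ then gives $F\in\mathrm{KS}(\varepsilon,r)$. In particular, an $M$-Lipschitz Jacobian gives $\mathrm{KS}(0,\sqrt{n\mu}/M)$. The converse fails, as Section 5 shows. Every problem in $\mathcal F(n,d,\varepsilon)$ satisfies $\mathrm{KS}(\varepsilon,\infty)$.

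KS says that each scalar function $\langle\zeta,F(\cdot)\rangle$ has a gradient whose length is locally almost constant. The next three lemmas describe such functions. In all of them, $0<\varepsilon\le1$ and
$$\delta:=7\sqrt\varepsilon.$$

**Lemma 3.2 (Almost linear at every scale).** Let $\phi\in C^1(\mathbb R^d)$ satisfy $1\le\|\nabla\phi\|\le1+\varepsilon$ on $B(x,R/\sqrt\varepsilon)$. There is a unit vector $u(x,R)$ such that
$$|\phi(x+w)-\phi(x)-\langle u(x,R),w\rangle|\le\delta R\quad\text{for }\|w\|\le R.$$

**Lemma 3.3 (Slow turning).** Let $\phi\in C^1(\mathbb R^d)$ satisfy $1\le\|\nabla\phi\|\le1+\varepsilon$ on $B(x,2R/\sqrt\varepsilon)$, and put $u=u(x,R)$. For $y\in B(x,R)$ and $0<|s|\le R$,
$$\frac{\phi(y+su)-\phi(y)}{s}\ge1-4\delta\log_2\frac{8R}{|s|}.$$

**Lemma 3.4 (Noise recovers the coarse direction).** In the setting of Lemma 3.3, suppose also that $\|\nabla\phi(y)\|\le2+\|y-x\|/R$ for all $y$. If $0<\nu\sqrt d\le R$ and $z\sim\mathcal N(0,I_d)$, then for every $y$,
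$$\mathbb E\langle u,\nabla\phi(y+\nu z)\rangle\ge1-4\delta\log_2\frac{16R}{\nu}-54\,\frac{\|y-x\|^2+\nu^2d}{R^2}.$$

These lemmas explain the threshold. The descent direction turns by $O(\sqrt\varepsilon)$ each time the scale is halved. An exact gradient lies unboundedly many halvings below the scale of a step, so it can point anywhere. Gaussian noise of norm $R$ has width $R/\sqrt d$ along $u$, which is only $\frac12\log_2d$ halvings away. A perturbed gradient is therefore useful when $\sqrt\varepsilon\log d$ is small.

The geometric ideas have classical origins. Lemma 3.2 is a quantitative form of the rigidity of the eikonal equation (Caffarelli and Crandall, 2010). Its proof compares $\phi$ with two distance functions, as in almost splitting arguments (Cheeger and Colding, 1996). Logarithmic turning, and the spirals that exhibit it, go back to John (1961).

## 4 CONVERGENCE AND COMPLEXITY ANALYSIS

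All proofs are in the Supplementary Material.

### 4.1 PL Condition with a Stable Kernel

**Theorem 4.1.** There is an absolute constant $c_0>0$ for which the following holds with $\varepsilon_d=c_0/\log^2(2d)$. Let Assumption 2.1 hold, with $f\in\mathrm{PL}(\mu)$, $g\in\mathrm{ER}(\rho)$ and $F\in\mathrm{KS}(\varepsilon_d,r)$. Let $0<\tau<\Delta:=f(x^0)-f^*$. Run (4) in epochs of
$$m=\Big\lceil1+\frac{2\rho}\mu+\frac{\sigma^2}{\mu\tau}\Big\rceil$$
steps. In an epoch that starts at $x$, use
$$\ell=\min\Big\{\frac{\|\nabla f(x)\|}{200L},\ \frac{\varepsilon_d^{3/2}r}{1000}\Big\},\qquad\gamma=\frac{\ell}{m\|\nabla f(x)\|},\qquad\nu=\frac{\ell}{\sqrt d}.$$
Then the expected number of steps until an epoch ends with $f-f^*\le\tau$ is at most
$$m\left(\frac{200L}{\mu}\Big(1+\log\frac\Delta\tau\Big)+\frac{C\log^3(2d)}{r}\sqrt{\frac\Delta\mu}\right).\tag{6}$$

The first term in (6) has the order of (3). The second is a burn-in that pays for the drift of the kernel. When $r=\infty$ it vanishes, and the step size is the constant $1/(200Lm)$. The tolerance $\varepsilon_d$ does not depend on the condition number, the sampling or the accuracy.

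### 4.2 Deterministic Methods and Sampling Noise

**Theorem 4.2.** For $0<\varepsilon\le1$ and $1\le n\le d/2$,
$$e^{\varepsilon d/32}-2\ \le\ T_{\rm det}\ \le\ Cd^2e^{C\varepsilon d}.$$
The upper bound holds for all $n\le d$. The lower bound holds for $C^\infty$ maps.

The randomness of minibatching does not avoid this lower bound.

**Corollary 4.3.** Let $0<\varepsilon\le1$ and $1\le b\le n\le d/2$. Consider $b$-minibatch SGD from $x^0=0$ without weight noise. Fix either a constant step size or a stochastic Polyak step size, with no move when the sampled gradient is zero. There is a problem in $\mathcal F(n,d,\varepsilon)$ on which $f(x^k)=f(0)>0$ for all $k<e^{\varepsilon d/32}-2$ and all choices of minibatches.

### 4.3 Randomized Methods

**Theorem 4.4.** For $0<\varepsilon\le1$ and $1\le n\le d/2$,
$$\tfrac13\exp\big(d\,e^{-C/\sqrt\varepsilon}\big)-1\ \le\ T_{\rm rand}\ \le\ C\exp\big(Cd\,e^{-c/\sqrt\varepsilon}\big).$$
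The upper bound holds for all $n\le d$. The lower bound holds for $C^\infty$ maps.

For $\varepsilon$ below an absolute constant, the upper bound is attained by a method that does not need to know $\varepsilon$. It proposes
$$x^+=x-\frac1{40}\,DF\Big(x+\frac{\|F(x)\|}{40\sqrt d}\,z\Big)^{\!\top}F(x),\qquad z\sim\mathcal N(0,I_d),\tag{7}$$
and accepts the proposal if the loss decreases.

Substituting values of $\varepsilon$ into the two theorems locates the transition.

**Corollary 4.5.** Let $1\le n\le d/2$ and $0<\varepsilon\le1$.

1. If $\varepsilon=c/\log^2(2d)$, then $T_{\rm rand}=O(1)$, while $T_{\rm det}\ge\exp\big(cd/(32\log^2(2d))\big)-2$.
2. If $\varepsilon\ge C/\log^2d$, then $T_{\rm rand}\ge\frac13\exp(d^{0.99})-1$.
3. For every fixed $\varepsilon$, both $T_{\rm rand}$ and $T_{\rm det}$ grow exponentially in $d$.

On $\mathcal F(n,d,\varepsilon)$ with full batches, the bound (6) for a constant-factor reduction is $O(1)$. By part 2, no local algorithm can retain this guarantee once $c_0$ is replaced by a sufficiently large constant.

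## 5 EXAMPLES

**Nonlinear least squares with minibatching.** Let $n\ge2$ and $n\mu I\preceq H\preceq nLI$. Then $F$ has a zero. Otherwise $\|F\|/\sqrt{n\mu}$ would have gradient norm at least $1$ everywhere, and Lemma A.1 would make it unbounded below. Hence $f^*=0$ and $\sigma=0$.

Put $L_{\max}=\sup_x\max_iH_{ii}(x)$. The variance formula for sampling without replacement gives ER with
$$\rho=\frac{n-b}{b(n-1)}L_{\max}.$$
If $F\in\mathrm{KS}(\varepsilon_d,\infty)$, Theorem 4.1 therefore uses
$$O\Big(\frac L\mu\Big(b+\frac{L_{\max}}\mu\,\frac{n-b}{n-1}\Big)\Big(1+\log\frac\Delta\tau\Big)\Big)$$
component gradients in expectation. This matches the total complexity in Gower et al. (2021, Corollary 4.7), with kernel bounds in place of smoothness constants. Since $L_{\max}\ge n\mu$, we have $bm\ge n$. The full gradient in each epoch thus at most doubles the cost.

**A stable kernel with a rotating Jacobian.** Let $d$ be even, and let $W$ be skew-symmetric with $W^2=-I$. For $a>0$ and $0<\beta\le1/3$, define the spiral
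$$S(x)=Q(x)x,\qquad Q(x)=\exp\big(\beta\log\sqrt{a^2+\|x\|^2}\;W\big).$$
Its Jacobian is $Q(x)\big(I+\beta Wxx^\top/(a^2+\|x\|^2)\big)$, whose singular values lie in $[1-\beta,1+\beta]$. Every model $F(x)=AS(x)-y$ therefore satisfies $\mathrm{KS}(3\beta,\infty)$, whatever the value of $a$. Yet $DF$ comes within $\beta\|A\|_{\rm op}$ of both $A$ and $-A$ on a ball whose radius tends to zero with $a$.

## 6 CONCLUSION

For composite losses, kernel stability can replace smoothness in the PL analysis of SGD, provided weight noise is added and the kernel's jumps are $O(1/\log^2d)$ with a small constant. Under kernel bounds alone, neither provision can be dropped.

The results have several limits. The assumptions are global and require $C^1$ models, so ReLU networks are not covered as stated. The lower bounds use $n\le d/2$ and instances with very large second derivatives. We determine the order of the threshold but not its constant.

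---

# Supplementary Material

Section A proves the lemmas of Section 3. Section B proves the upper bounds, and Section C the lower bounds.

## A Technical Lemmas on Gradients of Almost Constant Length

**Lemma A.1.** Let $\phi\in C^1(\mathbb R^d)$ satisfy $\|\nabla\phi\|\ge1$ on $B(x,t)$. There are unit vectors $u^\pm$ with
$$\phi(x+tu^+)\ge\phi(x)+t,\qquad\phi(x-tu^-)\le\phi(x)-t.$$

*Proof.* For $0<\lambda<1$, maximize $\phi(y)-\lambda\|y-x\|$ over the ball. At any interior point, a short move along $\nabla\phi$ increases this function. So the maximizer lies on the boundary, and there $\phi\ge\phi(x)+\lambda t$. Let $\lambda\to1$ and use compactness. Apply the same argument to $-\phi$. ∎

### A.1 Proof of Lemma 3.2

Assume $x=0$ and $\phi(0)=0$. Apply Lemma A.1 with $t=R/\sqrt\varepsilon$. For a unit vector $u$, the arithmetic–geometric mean inequality gives
$$\|w-tu\|\le t-\langle u,w\rangle+\frac{\|w\|^2}{2t}.$$
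The function $\phi$ is $(1+\varepsilon)$-Lipschitz on $B(0,t)$, and $\varepsilon t+(1+\varepsilon)R^2/(2t)\le2\sqrt\varepsilon R$. Comparing $\phi(w)$ with $\phi(tu^+)$ and $\phi(-tu^-)$ therefore gives, for $\|w\|\le R$,
$$(1+\varepsilon)\langle u^+,w\rangle-2\sqrt\varepsilon R\ \le\ \phi(w)\ \le\ (1+\varepsilon)\langle u^-,w\rangle+2\sqrt\varepsilon R.$$
Taking $w$ of norm $R$ along $u^+-u^-$ shows that $(1+\varepsilon)\|u^+-u^-\|\le4\sqrt\varepsilon$. Hence
$$|\phi(w)-\langle u^+,w\rangle|\le(6\sqrt\varepsilon+\varepsilon)R\le\delta R.\qquad∎$$

### A.2 Proof of Lemma 3.3

Suppose that Lemma 3.2 applies to two balls $B(y',R')\subset B(y'',R'')$ with $R''\le2R'$. Both linear approximations estimate the increment of $\phi$ across any diameter of the smaller ball. Their errors are at most $2\delta R'$ and $2\delta R''$. Therefore
$$\|u(y',R')-u(y'',R'')\|\le3\delta.$$

Pass from $B(x,R)$ to $B(x,2R)$, and then to $B(y,R)$. Continue down to $B(y,|s|)$, shrinking the radius by at most a factor $2$ each time. Lemma 3.2 applies to all these balls, and there are at most $\log_2(8R/|s|)$ comparisons. Thus
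$$\frac{\phi(y+su)-\phi(y)}s\ge\langle u(y,|s|),u\rangle-\delta\ge1-3\delta\log_2\frac{8R}{|s|}-\delta.\qquad∎$$

### A.3 Proof of Lemma 3.4

We use the inequality $4+a\le18a^2$, valid for $a\ge1/2$. If $a=\|y-x\|/R>1/2$, the expectation is at least $-(3+a)\ge1-18a^2$, which suffices.

Now let $\|y-x\|\le R/2$. Write $z=tu+z^\perp$ with $z^\perp\perp u$, and put $y'=y+\nu z^\perp$. Gaussian integration by parts in $t$ gives
$$\mathbb E\langle u,\nabla\phi(y+\nu z)\rangle=\mathbb E[t^2Q],\qquad Q=\frac{\phi(y'+\nu tu)-\phi(y')}{\nu t}.$$
If $\nu\|z\|\le R/2$, Lemma 3.3 bounds $Q$ from below. Otherwise the growth assumption gives $|Q|\le3+\nu\|z\|/R$. In both cases,
$$Q\ge1-4\delta\Big(\log_2\frac{8R}\nu+\log_2^+\frac1{|t|}\Big)-\frac{18\nu^2\|z\|^2}{R^2}.$$
The claim follows from $\mathbb Et^2=1$, $t^2\log_2^+(1/|t|)\le1$ and $\mathbb E[t^2\|z\|^2]=d+2\le3d$. ∎

## B Proofs of the Upper Bounds

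### B.1 Proof of Theorem 4.1

Write $\varepsilon=\varepsilon_d$. Condition on an epoch starting at $x$ with $f(x)-f^*>\tau$. Put $G=\|\nabla f(x)\|$, so that $G^2\ge2\mu\tau$. We first show that the end point $x^+$ of the epoch satisfies
$$\mathbb Ef(x^+)\le f(x)-G\ell/2.\tag{8}$$

**Step 1: freezing the outer loss.** Let $\zeta_i=h_i'(F_i(x))/n$ and $\psi(y)=\langle\zeta,F(y)\rangle$. Then $\nabla\psi(x)=\nabla f(x)$. The map $F$ is $\sqrt{nL}$-Lipschitz and each $h_i'$ is $1$-Lipschitz. Hence, for all $y$,
$$f(y)\le f(x)+\psi(y)-\psi(x)+\frac L2\|y-x\|^2,\qquad\|\nabla f(y)-\nabla\psi(y)\|\le L\|y-x\|.\tag{9}$$

Put $a=G/(1+2\varepsilon)$, $\phi=\psi/a$ and $R=1000\ell\le\varepsilon^{3/2}r$. Since $\|\nabla\psi(y)\|^2=\zeta^\top H(y)\zeta$, the KS condition gives, for small $c_0$,
$$1\le\|\nabla\phi\|\le(1+2\varepsilon)^2\le1+5\varepsilon\quad\text{on }B(x,\varepsilon r).$$
This ball contains $B(x,2R/\sqrt{5\varepsilon})$. KS also gives $\|\nabla\phi(y)\|\le2+\|y-x\|/R$ everywhere. So Lemmas 3.2–3.4 apply with $5\varepsilon$ in place of $\varepsilon$ and $\delta=7\sqrt{5\varepsilon}$. Let $u=u(x,R)$.

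**Step 2: displacement.** Let $w_k$ be the displacement from $x$ after $k$ steps of the epoch, and let $y_k=x+w_k+\nu z^k$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We prove by induction that
$$\|w_k\|_{L^2}\le4\ell\quad\text{for }k\le m.$$

Suppose this holds for all $j<k$. Then $\|y_j-x\|_{L^2}\le5\ell$. By KS and (9),
$$\|\nabla f(y_j)\|_{L^2}\le G(1+\varepsilon+5\ell/r)+5L\ell\le2G.$$
The errors $\xi_j=g(y_j)-\nabla f(y_j)$ are martingale differences. By (5) and the PL condition,
$$\mathbb E\|\xi_j\|^2\le\frac{2\rho}{\mu}\,4G^2+\frac{\sigma^2}{\mu\tau}G^2\le4mG^2.$$
Therefore
$$\|w_k\|_{L^2}\le\gamma\big(2mG+\sqrt{m\cdot4mG^2}\big)=4\ell.$$

**Step 3: drift.** Apply Lemma 3.4 conditionally on $w_k$, with $\nu^2d=\ell^2$:
$$\mathbb E\langle u,\nabla\phi(y_k)\rangle\ge1-4\delta\log_2(16000\sqrt d)-\frac{54\cdot17}{10^6}.$$
The middle term is $O(\sqrt{c_0})$, so the right side is at least $0.99$ for small $c_0$. By (9),
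$$\mathbb E\langle u,\nabla f(y_k)\rangle\ge0.99a-5L\ell\ge0.95G.$$
Summing over the epoch gives $\mathbb E\langle u,w_m\rangle\le-0.95\ell$.

**Step 4: decrease.** For every $w$,
$$|\phi(x+w)-\phi(x)-\langle u,w\rangle|\le\delta R+4\|w\|^2/R.$$
For $\|w\|\le R$ this is Lemma 3.2. For $\|w\|>R$ it follows by integrating the growth bound of Step 1. Hence, for small $c_0$,
$$\mathbb E\phi(x^+)-\phi(x)\le(-0.95+1000\delta+0.064)\,\ell\le-0.8\ell.$$
Now (9) gives $\mathbb Ef(x^+)\le f(x)-0.8a\ell+8L\ell^2$. Since $8L\ell\le0.04G$, this proves (8).

**Step 5: counting epochs.** Put $\bar\ell=\varepsilon^{3/2}r/1000$. By PL, $G\ell/2\ge\beta(f(x)-f^*)$, where
$$\beta(t)=\min\Big\{\frac{\mu t}{200L},\ \bar\ell\sqrt{\frac{\mu t}2}\Big\}.$$
The function $\Psi(t)=\int_0^tds/\beta(\max\{s,\tau\})$ is nonnegative, increasing and concave. By (8) and concavity, $\Psi(f-f^*)$ falls by at least $1$ in expectation in each epoch that starts with $f-f^*>\tau$. Optional stopping bounds the expected number of epochs by
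$$\Psi(\Delta)\le\frac{200L}\mu\Big(1+\log\frac\Delta\tau\Big)+\frac{2}{\bar\ell}\sqrt{\frac{2\Delta}\mu}.$$
Multiplying by $m$ gives (6). ∎

### B.2 Proof of the Upper Bound in Theorem 4.2

At a point $x$ with $F(x)\ne0$, put $\phi(y)=\langle F(x),F(y)\rangle/\|F(x)\|$. Then $1\le\|\nabla\phi\|\le1+\varepsilon\le2$ everywhere, and
$$\|F(x+w)\|^2\le\|F(x)\|^2+2\|F(x)\|\big(\phi(x+w)-\phi(x)\big)+4\|w\|^2.\tag{10}$$

Suppose a fixed set $V$ of unit vectors always contains some $p$ with $\phi(x-Rp)\le\phi(x)-\theta R/2$. Take $R=\theta\|F(x)\|/8$, query all the points $x-Rp$, and move to the best one. By (10), this multiplies the loss by at most $1-\theta^2/16$. So $O(|V|/\theta^2)$ queries halve the loss.

For any $\varepsilon\le1$, Lemma A.1 shows that a $\frac14$-net of the sphere works with $\theta=1$. This gives
$$T_{\rm det}\le C\,9^d,\tag{11}$$
which suffices when $32\delta^2>1$.

Otherwise let $k=\lceil32\delta^2d\rceil\le d$. Split the coordinates into $\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. Let $V$ be the union of $1$-nets of the unit spheres of the blocks, so that $|V|\le d\,3^k$.

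Some block carries a component of $u(x,R)$ with norm at least $\sqrt{k/(2d)}$. Hence some $p\in V$ has
$$\langle p,u(x,R)\rangle\ge\theta:=\sqrt{k/(8d)}\ge2\delta.$$
Lemma 3.2 gives the required decrease. The total cost is $O(d^23^k)\le Cd^2e^{C\varepsilon d}$. ∎

### B.3 Proof of the Upper Bound in Theorem 4.4

If $\delta>1/48$, use (11). Otherwise keep the function $\phi$ of Section B.2, and set
$$R=\frac{\|F(x)\|}{20},\qquad\nu=\frac R{2\sqrt d},\qquad\eta=8\cdot2^{-1/(16\delta)}\le1,\qquad s=\max\{\nu,\eta R\}.$$
The proposal (7) is then $x^+=x-\frac R2\nabla\phi(x+\nu z)$. Let $u=u(x,R)$, and call the proposal *good* if $\langle u,\nabla\phi(x+\nu z)\rangle\ge1/2$.

For a good proposal, Lemma 3.2 gives $\phi(x^+)-\phi(x)\le-R/4+\delta R\le-R/5$. By (10), $f(x^+)\le0.99f(x)$.

To bound the probability of a good proposal, write $z=tu+z^\perp$ and $y=x+\nu z^\perp$. By Markov's inequality, $y\in B(x,R)$ with probability at least $3/4$. For such $y$, Lemma 3.3 gives
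$$\frac1s\int_0^s\langle u,\nabla\phi(y+au)\rangle\,da\ge1-4\delta\log_2\frac8\eta=\frac34.$$
The integrand is at most $2$. It is therefore at least $1/2$ on a set of length at least $s/6\ge\nu/6$.

The variable $\nu t$ is independent of $y$, and its density on $[0,s]$ is at least
$$\frac{e^{-s^2/(2\nu^2)}}{\nu\sqrt{2\pi}}\ge\frac{e^{-1/2-2\eta^2d}}{\nu\sqrt{2\pi}}.$$
So each proposal is good with conditional probability at least $ce^{-2\eta^2d}$.

The loss never increases, and $70$ good proposals halve it. Each proposal costs two queries. Markov's inequality gives $T_{\rm rand}\le Ce^{2\eta^2d}$, where $\eta^2=64\cdot2^{-1/(56\sqrt\varepsilon)}$. ∎

## C Proofs of the Lower Bounds

Put $d'=d-n+1\ge d/2+1$. Given $\phi:\mathbb R^{d'}\to\mathbb R$ with $1\le\|\nabla\phi\|\le1+\varepsilon$, define
$$F(x)=\big(\phi(x_1,\dots,x_{d'}),\,x_{d'+1},\dots,x_d\big).\tag{12}$$
Its kernel is $\operatorname{diag}(\|\nabla\phi\|^2,1,\dots,1)$, so the problem lies in $\mathcal F(n,d,\varepsilon)$. A query to $F$ amounts to one query to $\phi$. Halving $f$ requires a point with $\phi^2\le\phi(0)^2/2$. It therefore suffices to construct hard scalar functions on $\mathbb R^{d'}$.

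We use Hoeffding's inequality in the following form. For independent centered variables with $|X_i|\le c_i$,
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_ic_i^2}\Big).$$

### C.1 Proofs of the Lower Bound in Theorem 4.2 and of Corollary 4.3

We use a resisting oracle that always returns the same value and gradient, as in Zhang et al. (2020) and Jordan et al. (2023). Let $\lambda=1+\varepsilon/4$. Answer a query at $x$ with the germ of
$$y\mapsto\lambda\big(1+\langle e_1,y-x\rangle\big).$$
Let $X$ consist of the origin, the $T$ queries and the output. Suppose that $T+2<e^{\varepsilon d/32}$.

By Hoeffding's inequality for a normalized random sign vector, and a union bound over pairs, some unit vector $u$ satisfies
$$|\langle u,x-x'\rangle|\le\tfrac12\sqrt\varepsilon\,\|x-x'\|\quad\text{for all }x,x'\in X.$$
Let $P$ be the projection onto $u^\perp$. The map $Px\mapsto\langle u,x\rangle$ is then well defined on $PX$ and is $\sqrt{\varepsilon/3}$-Lipschitz.

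Extend this map by constants to small balls around the points of $PX$, so that its Lipschitz constant stays below $\sqrt{\varepsilon/2}$. A real Lipschitz function extends to the whole space with the same constant (McShane, 1934). Extend it to $u^\perp$ and mollify at a smaller radius. This yields a smooth $\psi$ with $\|\nabla\psi\|^2\le\varepsilon/2$ that equals $\langle u,x\rangle$ near $Px$ for each $x\in X$. Put
$$\phi_0(y)=1+\langle u,y\rangle-\psi(Py).$$
Then $1\le\|\nabla\phi_0\|\le1+\varepsilon/4$. On small disjoint balls around the points $x\in X$, we have $\phi_0(y)=1+\langle u,y-x\rangle$.

Inside each of these balls, replace $\phi_0$ by
$$1+\big\langle U(\log\|y-x\|),\,y-x\big\rangle.$$
Here $U$ is a smooth path of unit vectors with $\|U'\|\le\varepsilon/8$. It equals $u$ for $y$ near the boundary of the ball and $e_1$ for $y$ near its center. Such a path exists because its parameter ranges over a half-line. The new gradient is within $\varepsilon/8$ of the unit vector $U$.

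Multiply the resulting function by $\lambda$. It is smooth, its gradient norm lies in $[1,1+\varepsilon]$, and it agrees with all the answers. Its value on $X$ is $\lambda$, so the algorithm has made no progress. ∎

For Corollary 4.3, consider SGD on (12). The last $n-1$ coordinates remain zero. A minibatch that omits index $1$ causes no move. A minibatch that contains index $1$ causes a move determined by the germ of $\phi$. The iterates thus follow one deterministic sequence, with repetitions. Apply the construction above to that sequence. ∎

### C.2 Turning a Gradient in the Plane

Let $J$ be an integer larger than a suitable absolute constant, and set
$$\omega=\frac{\pi}{2J},\qquad\alpha=\omega^2.$$
The next lemma turns a gradient through a right angle over $J$ scales while changing its length by only $O(J^{-2})$. A round spiral would change the length by order $J^{-1}$. The gain comes from using ellipses that are elongated along the current gradient.

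**Lemma C.1.** There is a smooth family $\Lambda_t:\mathbb R^2\to\mathbb R$, $t\in[0,1]$, such that:

1. $\Lambda_0(a,b)=a$ everywhere, and $\Lambda_1(a,b)=b$ when $\|(a,b)\|\le4^{-J}$.
2. $|\Lambda_t(a,b)-a|\le C$ and $|\partial_t\Lambda_t|\le C$.
3. $\|\nabla\Lambda_t\|=1+O(\alpha)$.

*Proof.* For $0\le j\le J$, let $u_j=(\cos j\omega,\sin j\omega)$, and let $u_j^\perp$ be its rotation by $\pi/2$. Define
$$\|p\|_j^2=\omega^2\langle u_j,p\rangle^2+\langle u_j^\perp,p\rangle^2.$$
The matrix that takes the scaled coordinates for $j+1$ to those for $j$ has entries of absolute value at most $1$. Thus $\|p\|_j\le2\|p\|_{j+1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_j(p)=\chi(2-2\cdot4^j\|p\|_j)$. This function is supported in $\{\|p\|_j\le4^{-j}\}$, and it equals $1$ on the support of $\chi_{j+1}$. Define
$$\Lambda_t(p)=\langle u_0,p\rangle+\sum_{j=0}^{J-1}\chi(Jt-j)\,\chi_j(p)\,\langle u_{j+1}-u_j,p\rangle.$$

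Part 1 follows by telescoping. We have
$$u_{j+1}-u_j=(\cos\omega-1)u_j+(\sin\omega)u_j^\perp,$$
so $|\langle u_{j+1}-u_j,p\rangle|\le2\omega4^{-j}$ on the support of $\chi_j$. Since $J\omega=\pi/2$, this proves part 2.

For part 3, fix $(t,p)$. Let $j$ be the largest index with $\chi(Jt-j)>0$ and $p\in\operatorname{supp}\chi_j$. If there is none, the gradient is $u_0$. Otherwise all earlier cutoffs equal $1$ and have zero gradient at $p$. Hence
$$\nabla\Lambda_t(p)=u_j+\chi(Jt-j)\Big(\chi_j\,(u_{j+1}-u_j)+\langle u_{j+1}-u_j,p\rangle\nabla\chi_j\Big).$$
The components of $\nabla\chi_j$ along $u_j$ and $u_j^\perp$ are $O(\omega4^j)$ and $O(4^j)$. So the corresponding components of $\nabla\Lambda_t$ are $1+O(\omega^2)$ and $O(\omega)$. Its norm is $1+O(\omega^2)$. ∎

### C.3 Proof of the Lower Bound in Theorem 4.4

We hide a linear function behind a random function of smaller scale, hide that function behind a still finer one, and repeat $T$ times. Each query uncovers at most one level. The final coupling follows the randomized chain method of Woodworth and Srebro (2016) and Carmon et al. (2020). The compression of unbounded queries into a ball is adapted from the latter paper.

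Fix a query budget $T\ge1$ and set
$$N=\lfloor d'/2\rfloor\ge d/4,\qquad\lambda=\alpha^24^{-J-1},\qquad s_k=\alpha\lambda^k.$$

**Step 1: the random levels.** Choose disjoint sets $I_0,I_1$ of $N$ coordinates each. Take uniform signs $\xi_i$ and phases $\theta_{k,i}$ uniform on $\{0,2\pi/3,4\pi/3\}$, all independent. For $1\le k\le T$, define
$$\phi_0(y)=\frac1{\sqrt N}\sum_{i\in I_0}\xi_iy_i,\qquad\phi_k(y)=\frac{\sqrt2\,\lambda^k}{N}\sum_{i\in I_{k\bmod2}}\sin\big(\sqrt N\lambda^{-k}y_i+\theta_{k,i}\big).$$
Consecutive levels use disjoint coordinates, so their gradients are orthogonal. Moreover,
$$\|\nabla\phi_k\|\le\sqrt2,\qquad\|\nabla^2\phi_k\|_{\rm op}\le\sqrt2\,\lambda^{-k}.$$

For $0\le k\le T$, define the defect
$$q_k(y)=\max\Big\{\lambda^{-k}|\phi_k(y)|,\ \big|\|\nabla\phi_k(y)\|^2-1\big|,\ |\langle\nabla\phi_k(y),y\rangle|\Big\}.$$
It is $5\lambda^{-k}$-Lipschitz on $B(0,2)$.

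Fix $y\in B(0,1)$. Each of the three quantities in $q_k(y)$ is the absolute value of a sum of independent centered terms whose bounds satisfy $\sum_ic_i^2\le2/N$. For the second quantity, use $2\cos^2a-1=\cos2a$. Hence
$$\mathbb P\big(q_k(y)>\lambda^2/2\big)\le6e^{-N\lambda^4/16}.\tag{13}$$

**Step 2: gluing the levels.** Define the nested compact sets
$$U_k=\{y\in B(0,1):q_j(y)\le\lambda^2\text{ for all }0\le j\le k\}.$$
Clip the function $3-\operatorname{dist}(y,U_k)/s_k$ to $[0,1]$, and convolve it with a fixed smooth probability density supported in $B(0,s_k)$. Call the result $t_k$, with $t_k=0$ if $U_k$ is empty. It has the following properties.

- It equals $1$ within distance $s_k$ of $U_k$.
- It is supported within distance $4s_k$ of $U_k$.
- Its gradient has norm at most $1/s_k$.
- Its value at $y$ depends only on $U_k\cap B(y,4s_k)$.

Define
$$\Gamma_k=\alpha s_k\,\Lambda_{t_k}\Big(\frac{\phi_{k-1}}{\alpha s_k},\frac{\phi_k}{\alpha s_k}\Big)-\phi_{k-1},\qquad\Phi=\phi_0+\sum_{k=1}^T\Gamma_k.$$
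These functions are smooth. By Lemma C.1, $\Gamma_k$ vanishes where $t_k=0$, and
$$|\Phi-\phi_0|\le C\sum_{k\ge1}\alpha s_k\le C\alpha^2\lambda.\tag{14}$$

We claim that
$$\operatorname{dist}(y,U_k)\le5s_{k+1}\quad\Longrightarrow\quad\phi_0(y)+\sum_{j=1}^k\Gamma_j(y)=\phi_k(y).\tag{15}$$
Indeed, for $1\le j\le k$ we have $\operatorname{dist}(y,U_j)\le5s_{j+1}\le s_j$, so $t_j(y)=1$. Both $|\phi_{j-1}(y)|$ and $|\phi_j(y)|$ are at most
$$\lambda^{j+1}+5\sqrt2\,s_{j+1}\le2\lambda^{j+1}.$$
The pair therefore has norm below $4\lambda^{j+1}=4^{-J}\alpha s_j$. Lemma C.1 gives $\Gamma_j(y)=\phi_j(y)-\phi_{j-1}(y)$, and the sum telescopes.

**Step 3: the gradient bound.** We show that for every realization and every $y\in B(0,1)$,
$$\|\nabla\Phi(y)\|=1+O(\alpha),\qquad\Phi(y)-\langle\nabla\Phi(y),y\rangle=O(\alpha),\tag{16}$$
with constants independent of $T$.

If $y$ lies in the support of no $t_k$ with $k\ge1$, then $\Phi=\phi_0$ near $y$ and (16) is immediate. Otherwise take the largest such $k$. Then $\operatorname{dist}(y,U_k)\le4s_k$. Applying (15) with $k-1$ shows that $\Phi=\phi_{k-1}+\Gamma_k$ near $y$. Thus
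$$\nabla\Phi=(\partial_a\Lambda)\,\nabla\phi_{k-1}+(\partial_b\Lambda)\,\nabla\phi_k+\alpha s_k(\partial_t\Lambda)\,\nabla t_k.$$

The last term is $O(\alpha)$. The Lipschitz bound on the defects gives
$$q_{k-1}(y),\ q_k(y)\le\lambda^2+20\alpha.$$
So $\nabla\phi_{k-1}$ and $\nabla\phi_k$ are orthogonal, have norms $1+O(\alpha)$, and have inner products $O(\alpha)$ with $y$. Also $\Phi(y)=\phi_{k-1}(y)+O(\alpha s_k)=O(\alpha)$. Part 3 of Lemma C.1 now gives (16).

For $x\in\mathbb R^{d'}$, put $\hat x=x/\sqrt{1+\|x\|^2}$ and define
$$\phi(x)=\sqrt{1+\|x\|^2}\,\big(\Phi(\hat x)+\alpha\big).$$
Differentiating gives
$$\nabla\phi(x)=\nabla\Phi(\hat x)+\big(\Phi(\hat x)+\alpha-\langle\nabla\Phi(\hat x),\hat x\rangle\big)\hat x.$$
By (16), $\|\nabla\phi\|\in[1-C_1\alpha,1+C_1\alpha]$ everywhere, for an absolute constant $C_1$. Choose $J=\lceil C_2/\sqrt\varepsilon\rceil$ with $C_2$ large. Then $\phi/(1-C_1\alpha)$ has gradient norm in $[1,1+\varepsilon]$. This fixed rescaling does not affect the rest of the proof.

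**Step 4: progress requires level zero.** Suppose $q_0(\hat x)\le\lambda^2$. Then (14) gives $|\Phi(\hat x)|\le\alpha/10$, so $\phi(x)\ge0.9\alpha$. Since $q_0(0)=0$, we also have $0<\phi(0)\le1.1\alpha$. Therefore
$$q_0(\hat x)\le\lambda^2\quad\Longrightarrow\quad\phi(x)^2>\tfrac12\phi(0)^2.\tag{17}$$

**Step 5: coarser levels are invisible.** For $1\le k\le T$, let $\Phi^{(k)}$ be the function $\phi_k+\sum_{j>k}\Gamma_j$, computed after deleting the constraints on $q_0,\dots,q_{k-1}$ from all the sets $U_j$. It depends only on the levels $k,\dots,T$.

Suppose $\|y\|<1$ and $q_j(y)\le\lambda^2/2$ for all $j\le k$. We claim that $\Phi=\Phi^{(k)}$ near $y$.

Since $y\in U_k$, (15) gives $\Phi=\phi_k+\sum_{j>k}\Gamma_j$ near $y$. For $j>k$, the germ of $t_j$ at $y$ depends only on $U_j\cap B(y,5s_{k+1})$. On that ball, for every $i<k$,
$$q_i\le\frac{\lambda^2}2+5\lambda^{-i}\cdot5s_{k+1}\le\Big(\frac12+25\alpha\Big)\lambda^2\le\lambda^2.$$
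The deleted constraints therefore hold automatically there, which proves the claim.

**Step 6: coupling.** Fix a deterministic algorithm with $T$ queries. Simulate it by answering its $i$-th query with $\Phi^{(T-i+1)}$ in place of $\Phi$. Let $x^1,\dots,x^T$ be the simulated queries and $x^{T+1}$ the simulated output.

The point $x^i$ is independent of the levels $0,\dots,T-i+1$. By (13) and a union bound, except with probability
$$6(T+1)^2e^{-N\lambda^4/16},\tag{18}$$
we have $q_j(\hat x^i)\le\lambda^2/2$ for all $i\le T+1$ and all $j\le T-i+1$.

On this event, Step 5 and induction on $i$ show that the real run coincides with the simulated run. By (17), its output does not halve the loss. Thus (18) bounds the success probability of every deterministic algorithm on our random instance. The same bound holds for $T=0$, with $\Phi=\phi_0$.

The instance is drawn from a finite family. Averaging over the seed of a randomized algorithm shows that (18) bounds its success probability on some fixed instance. Success probability $2/3$ therefore requires
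$$T+1\ge\tfrac13\exp(d\lambda^4/128).$$
Finally, $J=O(1/\sqrt\varepsilon)$ gives $\lambda^4/128\ge e^{-C/\sqrt\varepsilon}$. ∎
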